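# A Characterisation of Ideal Downward Refinement in $\mathcal{EL}$ under General $\mathcal{ELH}^r_\bot$ Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Keywords:** Refinement Operators, Description Logics, EL, General Concept Inclusions, Concept Learning

## Abstract

Ideal downward refinement operators for $\mathcal{EL}$ concepts are known to exist when the background knowledge is a hierarchy of names or a cycle-restricted TBox, and to be impossible for some general TBoxes. We determine exactly when they exist. Knowledge bases may contain arbitrary concept inclusions with $\bot$, role hierarchies and range restrictions, and concepts are built over a finite vocabulary that includes all names of the knowledge base. We give one operator that is ideal whenever any operator is, characterise these cases by a condition on a finite graph, and prove that deciding the condition is coNP-complete. If the vocabulary has a name that the knowledge base does not use, an ideal operator exists exactly when the knowledge base is cycle-restricted on satisfiable concepts.

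## 1. Introduction

Concept learning systems help ontology engineers by proposing class definitions that fit given examples. Many of them search the subsumption order with a downward refinement operator, which maps a hypothesis to more specific ones. The operator is *ideal* if it returns finitely many refinements, each of them strictly more specific, and every strict specialisation can be reached by applying it repeatedly.

Lehmann and Haase (2009) constructed an ideal operator for $\mathcal{EL}$. Their proof covers inclusions between concept names and between role names, and they sketch how to use disjointness, domain and range axioms. Typical $\mathcal{EL}$ ontologies also contain axioms with complex concepts. Results of Kriegel (2018; 2019) give ideal operators for cycle-restricted $\mathcal{EL}$ TBoxes and rule out an operator that is ideal for all general TBoxes; see also (ten Cate et al., 2023). This does not tell us whether a given ontology admits an ideal operator, or whether that can be decided.

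We answer both questions for $\mathcal{ELH}^r_\bot$, which has arbitrary concept inclusions with $\bot$, role hierarchies and range restrictions, but no role chains or nominals. The vocabulary is finite, and hypotheses may use every name of the knowledge base. The contributions are:

- An ideal operator exists if and only if the knowledge base is *tight*, a condition on a graph of polynomial size. A single computable operator is ideal in all these cases (Theorem 3.8). They include cyclic knowledge bases for which refinement by lower neighbours is incomplete.
- If some name is unused, tightness coincides with being cycle-restricted on satisfiable concepts and can be tested in polynomial time (Corollary 3.9).
- In general, deciding whether an ideal operator exists is coNP-complete, already for plain $\mathcal{EL}$ with one role (Theorem 4.1).
- The operator's number of refinements is at most doubly exponential in the size of the knowledge base, and in the worst case no ideal operator avoids such growth (Proposition 4.2).

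Section 2 introduces tightness. Section 3 defines the operator and proves the characterisation, and Section 4 treats complexity. Sections 5 and 6 discuss earlier work and open questions.

## 2. Preliminaries

We fix the logic and the properties of operators, and then introduce the graph on which the characterisation rests. The lemmas of this section are proved in the appendix.

### 2.1. Concepts and Knowledge Bases

The *vocabulary* consists of finite sets $N_C$ and $N_R$ of concept and role names. *Concepts* are built from $\top$, $\bot$ and $A\in N_C$ using $C\sqcap D$ and $\exists r.C$ with $r\in N_R$, and have their usual semantics. The size $|C|$ is the number of nodes in the syntax tree of $C$, and $rdepth(C)$ is the nesting depth of existential restrictions. The *conjuncts* of a concept are given by $conj(C\sqcap D):=conj(C)\cup conj(D)$, and $conj(C):=\{C\}$ if $C$ is not a conjunction. We write $\bigsqcap X$ for the conjunction of a finite set $X$ in some fixed order. An empty conjunction is $\top$.

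A *knowledge base* $\mathcal K$ is a finite set of

- concept inclusions $C\sqsubseteq D$,
- role inclusions $r\sqsubseteq s$, and
- range restrictions $ran(r)\sqsubseteq C$.

A model $\mathcal I$ must satisfy $C^{\mathcal I}\subseteq D^{\mathcal I}$, $r^{\mathcal I}\subseteq s^{\mathcal I}$ and $r^{\mathcal I}\subseteq\Delta^{\mathcal I}\times C^{\mathcal I}$, respectively. Domain and disjointness axioms are the inclusions $\exists r.\top\sqsubseteq A$ and $A\sqcap B\sqsubseteq\bot$. A knowledge base always comes with its vocabulary, which may contain further names. We let $\|\mathcal K\|$ be the number of symbols in $\mathcal K$ plus $|N_C|+|N_R|$.

Outside axioms, $C\sqsubseteq D$ denotes subsumption in all models of $\mathcal K$, with equivalence $\equiv$ and strict part $\sqsubset$. Subsumption is decidable in polynomial time (Baader et al., 2008). We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions. The set of concepts satisfiable w.r.t. $\mathcal K$ is $\mathcal C_{\mathcal K}$. Its members do not contain $\bot$, so they are $\mathcal{EL}$ concepts.

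**Example 2.1** Let $N_C=\{\mathtt{Human},\mathtt{Man},\mathtt{Woman}\}$, and let the only role be $p$ ("has parent"). The knowledge base $\mathcal K_{par}$ consists of
$$\mathtt{Man}\sqsubseteq\mathtt{Human},\qquad \mathtt{Woman}\sqsubseteq\mathtt{Human},\qquad \mathtt{Man}\sqcap\mathtt{Woman}\sqsubseteq\bot,$$
$$\mathtt{Human}\sqsubseteq\exists p.\mathtt{Man},\qquad \mathtt{Human}\sqsubseteq\exists p.\mathtt{Woman}.$$
It entails the cyclic subsumption $\mathtt{Human}\sqsubseteq\exists p.\mathtt{Human}$. □

### 2.2. Downward Refinement Operators

A *(downward) refinement operator* for $\mathcal K$ is a map $\psi:\mathcal C_{\mathcal K}\to\mathcal P(\mathcal C_{\mathcal K})$ such that $D\in\psi(C)$ implies $D\sqsubseteq C$. It is

- *finite* if every $\psi(C)$ is finite;
- *proper* if $D\in\psi(C)$ implies $D\sqsubset C$;
- *complete* if for all $C,D\in\mathcal C_{\mathcal K}$ with $D\sqsubset C$ there is a chain $C=C_0,\dots,C_n\equiv D$ with $C_{i+1}\in\psi(C_i)$;
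- *ideal* if it has all three properties.

Admitting unsatisfiable concepts would not affect the existence of an ideal operator. In one direction, add a fixed unsatisfiable concept to every $\psi(C)$ and give unsatisfiable concepts no refinements. In the other, discard all unsatisfiable refinements, since they never occur on a chain to a satisfiable concept.

### 2.3. Tight Knowledge Bases

Let $S$ consist of $\top$, $\bot$, all concept names, and all subconcepts of concepts in $\mathcal K$. The *type* of a concept $C$ is
$$tp(C):=\{F\in S\mid C\sqsubseteq F\}.$$
Thus $C$ is satisfiable iff $\bot\notin tp(C)$. Let $rg(r)$ be the conjunction of all $G$ such that $\mathcal K$ contains $ran(s)\sqsubseteq G$ for some $s$ with $r\sqsubseteq^*s$. Then $\exists r.F\equiv\exists r.(F\sqcap rg(r))$.

**Definition 2.2** For $C\in\mathcal C_{\mathcal K}$, let
$$succ(C):=\{(r,\,F\sqcap rg(r))\mid \exists r.F\in conj(C)\cup tp(C)\}.$$
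We write $C\to_rE$ if $(r,E)\in succ(C)$ and there is no $(r',E')\in succ(C)$ with $r'\sqsubseteq^*r$ and $E'\sqsubset E$. We write $C\to E$ if $C\to_rE$ for some $r$. □

If $(r,E)\in succ(C)$, then $C\sqsubseteq\exists r.E$, the concept $E$ is satisfiable, and $E\sqsubseteq rg(r)$.

**Lemma 2.3** *For $C\in\mathcal C_{\mathcal K}$, the following are equivalent:*

1. *$C\sqsubseteq\exists s.F$;*
2. *there is $(r,E)\in succ(C)$ with $r\sqsubseteq^*s$ and $E\sqsubseteq F$;*
3. *there are $r,E$ with $C\to_rE$, $r\sqsubseteq^*s$ and $E\sqsubseteq F$.*

The next lemma gives a condition under which attaching a successor leaves the type unchanged.

**Lemma 2.4** *Let $C,D\in\mathcal C_{\mathcal K}$ and $D\sqsubseteq rg(r)$. Suppose that $C\sqsubseteq\exists s.G$ for every $\exists s.G\in S$ with $r\sqsubseteq^*s$ and $D\sqsubseteq G$. Then $tp(C\sqcap\exists r.D)=tp(C)$.*

A *vertex* is a satisfiable concept $F\sqcap rg(r)$ with $\exists r.F\in S$. There are at most $\|\mathcal K\|$ vertices. All conjuncts of a vertex $E$ lie in $S$. Hence $E\equiv\bigsqcap tp(E)$, and $E\to E'$ implies that $E'$ is a vertex. The vertices and the relation $\to$ form the directed graph $G_{\mathcal K}$. In examples we omit the conjunct $rg(r)$ when it is $\top$.

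**Definition 2.5** A vertex is *recurrent* if it lies on a cycle of $G_{\mathcal K}$ or is reachable from one. Loops count as cycles. A *free edge* at a vertex $E$ is a pair $(r,X)$ with $r\in N_R$ and $X\subseteq S$ such that
$$E\not\sqsubseteq\exists r.\textstyle\bigsqcap X\qquad\text{and}\qquad tp(E\sqcap\exists r.\bigsqcap X)=tp(E).$$
The knowledge base $\mathcal K$ is *tight* if no recurrent vertex has a free edge. □

A free edge strictly specialises $E$ in a way that the type of $E$ does not record.

**Example 2.6** The vertices of $\mathcal K_{par}$ are $\mathtt{Man}$ and $\mathtt{Woman}$, and both are recurrent. If $\bigsqcap X$ is unsatisfiable, attaching it adds $\bot$ to the type. Otherwise $X\subseteq tp(\mathtt{Man})$ or $X\subseteq tp(\mathtt{Woman})$, so both vertices are subsumed by $\exists p.\bigsqcap X$. Hence $\mathcal K_{par}$ is tight. Without the disjointness axiom it is not tight, because $(p,\{\mathtt{Man},\mathtt{Woman}\})$ is then a free edge by Lemmas 2.3 and 2.4. □

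## 3. An Ideal Refinement Operator for Tight Knowledge Bases

We first define an operator for every knowledge base and prove it ideal for the tight ones. We then show that the remaining knowledge bases have no ideal operator.

### 3.1. Definition of the Operator

The operator uses a finite set $ob(C)$ of *obstructions*, which lists ways in which a concept can fail to subsume $C$.

**Definition 3.1** Let $C\in\mathcal C_{\mathcal K}$. If $C$ is a recurrent vertex, then $ob(C):=S\setminus tp(C)$. Otherwise $ob(C)$ consists of

- $\bot$ and all $A\in N_C$ with $C\not\sqsubseteq A$;
- for each $s\in N_R$, all concepts $\exists s.(O_1\sqcap\dots\sqcap O_m)$ with $O_i\in ob(E_i)$, where $E_1,\dots,E_m$ are all the concepts $E$ such that $C\to_rE$ for some $r\sqsubseteq^*s$.

The operator $\rho$ is defined by
$$\rho(C):=\mathcal C_{\mathcal K}\cap\Big(\{C\sqcap O\mid O\in ob(C)\}\ \cup\ \{D\mid D\sqsubset C,\ |D|\le|C|\}\Big).\qquad □$$

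**Lemma 3.2** *The recursion defining $ob(C)$ terminates, and every member of $ob(C)$ has size at most $|C|\cdot2^{O(\|\mathcal K\|)}$.*

**Proof** Put $k:=\|\mathcal K\|$. Consider the recursion tree with root $C$. Recurrent vertices are leaves, and the children of any other node are its $\to$-successors.

Deleting the outgoing edges of all recurrent vertices makes $G_{\mathcal K}$ acyclic. A path in an acyclic graph is determined by its set of vertices. So every subtree rooted at a vertex has at most $2^k$ nodes.

A child that is not a vertex stems from a conjunct $\exists r.F\notin S$ of its parent. All conjuncts of the concepts $rg(r)$ lie in $S$. Hence the non-vertex nodes other than the root correspond to distinct occurrences of existential restrictions in $C$. There are thus at most $|C|$ non-vertex nodes, and each has at most $k$ children that are vertices.

The tree therefore has at most $|C|(1+k2^k)$ nodes. Each contributes $O(k)$ symbols to any one obstruction. ■

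The recursion stops at recurrent vertices. The following lemma shows that this loses nothing when $\mathcal K$ is tight. It extends the finite condition of Definition 2.5 to concepts of arbitrary depth.

**Lemma 3.3** *Let $\mathcal K$ be tight and let $E$ be a recurrent vertex. Then $tp(D)\subseteq tp(E)$ implies $E\sqsubseteq D$, for every concept $D$.*

**Proof** We use structural induction on $D$, simultaneously for all recurrent vertices. Since $\bot\notin tp(E)$, the concept $D$ is satisfiable. If $D$ is $\top$ or a name, then $D\in tp(D)\subseteq tp(E)$. If $D=D_1\sqcap D_2$, then $tp(D_i)\subseteq tp(D)$ and the induction hypothesis applies.

Let $D=\exists r.F$. Put $X:=tp(F\sqcap rg(r))$ and $H:=\bigsqcap X$. Then $D\sqsubseteq\exists r.H$, so $H$ is satisfiable. Moreover $H\sqsubseteq rg(r)$, because $rg(r)$ is a conjunction of members of $S$.

If $\exists s.G\in S$, $r\sqsubseteq^*s$ and $H\sqsubseteq G$, then $\exists s.G\in tp(D)\subseteq tp(E)$. Lemma 2.4 therefore gives $tp(E\sqcap\exists r.H)=tp(E)$. As $(r,X)$ is not a free edge at $E$, we have $E\sqsubseteq\exists r.H$.

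By Lemma 2.3, $E\to_{r'}E'$ for some $r'\sqsubseteq^*r$ and $E'\sqsubseteq H$. The vertex $E'$ is recurrent, and $tp(F)\subseteq X\subseteq tp(E')$. The induction hypothesis yields $E'\sqsubseteq F$. Hence $E\sqsubseteq\exists r'.E'\sqsubseteq D$. ■

**Lemma 3.4** *Let $C\in\mathcal C_{\mathcal K}$.*

1. *$C\not\sqsubseteq O$ for all $O\in ob(C)$.*
2. *If $\mathcal K$ is tight and $C\not\sqsubseteq D$, then $D\sqsubseteq O$ for some $O\in ob(C)$.*

**Proof** We use induction on the height of the recursion tree. If $C$ is a recurrent vertex, (1) holds by definition. For (2), Lemma 3.3 provides some $O\in tp(D)\setminus tp(C)$.

Now suppose that $C$ is not a recurrent vertex. Claim (1) is clear for $\bot$ and for names. If $C\sqsubseteq\exists s.(O_1\sqcap\dots\sqcap O_m)$, then Lemma 2.3 gives an index $i$ with $E_i\sqsubseteq O_1\sqcap\dots\sqcap O_m\sqsubseteq O_i$. This contradicts the induction hypothesis.

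For (2), choose a conjunct of $D$ that does not subsume $C$. If it is $\bot$ or a name, it belongs to $ob(C)$. Otherwise it has the form $\exists s.F$, and $E_i\not\sqsubseteq F$ for all the concepts $E_i$ associated with $s$ in Definition 3.1. By induction there are $O_i\in ob(E_i)$ with $F\sqsubseteq O_i$. Then $D\sqsubseteq\exists s.(O_1\sqcap\dots\sqcap O_m)\in ob(C)$. ■

**Proposition 3.5** *For every $\mathcal K$, the operator $\rho$ is computable, finite and proper. If $\mathcal K$ is tight, then $\rho$ is complete, and every satisfiable $D\sqsubset C$ is reached from $C$, up to equivalence, in at most $|D|$ steps.*

**Proof** Computability and finiteness follow from Lemma 3.2, the finiteness of the vocabulary and the decidability of subsumption. Properness follows from Lemma 3.4(1).

Let $\mathcal K$ be tight and let $D\sqsubset C$ be satisfiable. Starting with $C_0:=C$, we build a chain with $D\sqsubseteq C_i$ and stop when $C_i\equiv D$. Suppose that $D\sqsubset C_i$.

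- If $|D|\le|C_i|$, then $D\in\rho(C_i)$, and we put $C_{i+1}:=D$.
- Otherwise, Lemma 3.4(2) gives $O\in ob(C_i)$ with $D\sqsubseteq O$. Put $C_{i+1}:=C_i\sqcap O$. This concept subsumes $D$, so it is satisfiable and belongs to $\rho(C_i)$.

The second case increases the size, so it occurs at most $|D|-1$ times. The first case ends the chain. ■

**Example 3.6** By Example 2.6, $\rho$ is ideal for $\mathcal K_{par}$. Refinement by *lower neighbours*, that is, by most general strict specialisations, is incomplete for this knowledge base. Up to equivalence, the satisfiable concepts without concept names form the chain
$$\top\sqsupset\exists p.\top\sqsupset\exists p.\exists p.\top\sqsupset\cdots.$$
Every concept that mentions a concept name lies below the whole chain. So the only lower neighbour of a member of the chain is the next member, and $\mathtt{Human}$ is never reached from $\top$. □

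### 3.2. Necessity of Tightness

A cycle allows us to place a free edge arbitrarily far from the root of a concept. Since no type changes, concepts of small depth cannot detect it there.

**Proposition 3.7** *If $\mathcal K$ is not tight, then there is no ideal refinement operator for $\mathcal K$.*

**Proof** Let $(r,X)$ be a free edge at a recurrent vertex $E$. Fix a vertex $C$ on a cycle from which $E$ is reachable. For arbitrarily large $n$ there is a path, possibly with repeated vertices,
$$C=C_n\to_{r_n}C_{n-1}\to_{r_{n-1}}\cdots\to_{r_1}C_0=E.$$
Define $D_0:=E\sqcap\exists r.\bigsqcap X$ and $D_i:=C_i\sqcap\exists r_i.D_{i-1}$ for $1\le i\le n$. We show by induction on $i$:

- (a) $tp(D_i)=tp(C_i)$, so in particular $D_i$ is satisfiable;
- (b) $D_i\sqsubset C_i$;
- (c) if $D_i\sqsubseteq F$ and $rdepth(F)\le i$, then $C_i\sqsubseteq F$.

For $i=0$, claims (a) and (b) say that the edge is free. Claim (c) follows from (a), since all conjuncts of a concept of depth $0$ lie in $S$. Now let $i>0$.

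*Claim (a).* The concept $D_{i-1}$ is satisfiable, and $D_{i-1}\sqsubseteq C_{i-1}\sqsubseteq rg(r_i)$. Let $\exists s.G\in S$ with $r_i\sqsubseteq^*s$ and $D_{i-1}\sqsubseteq G$. Then $G\in tp(D_{i-1})=tp(C_{i-1})$, so $C_i\sqsubseteq\exists r_i.C_{i-1}\sqsubseteq\exists s.G$. Lemma 2.4 gives the claim.

*Claim (b).* Suppose that $C_i\sqsubseteq\exists r_i.D_{i-1}$. Lemma 2.3 gives $(r',E')\in succ(C_i)$ with $r'\sqsubseteq^*r_i$ and $E'\sqsubseteq D_{i-1}\sqsubset C_{i-1}$. This contradicts $C_i\to_{r_i}C_{i-1}$.

*Claim (c).* We treat each conjunct of $F$ separately. Conjuncts of depth $0$ are covered by (a). Consider a conjunct $\exists s.G$. By (a),
$$succ(D_i)=succ(C_i)\cup\{(r_i,\,D_{i-1}\sqcap rg(r_i))\}.$$
By Lemma 2.3, one of these pairs witnesses $D_i\sqsubseteq\exists s.G$. If it lies in $succ(C_i)$, then $C_i\sqsubseteq\exists s.G$. Otherwise $r_i\sqsubseteq^*s$ and $D_{i-1}\equiv D_{i-1}\sqcap rg(r_i)\sqsubseteq G$. Since $rdepth(G)\le i-1$, induction gives $C_{i-1}\sqsubseteq G$. Again $C_i\sqsubseteq\exists s.G$.

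Now assume that $\psi$ is ideal. As $\psi(C)$ is finite, we can choose a path whose length $n$ is at least the depth of every member of $\psi(C)$. By (a), (b) and completeness, a chain with at least one step leads from $C$ to a concept equivalent to $D_n$. Its first step is some $F\in\psi(C)$ with $D_n\sqsubseteq F$. By (c), $C\sqsubseteq F$, which contradicts properness. ■

**Theorem 3.8** *For every $\mathcal{ELH}^r_\bot$ knowledge base $\mathcal K$ and every finite vocabulary containing its names, the following are equivalent:*

1. *There is an ideal downward refinement operator for $\mathcal K$.*
2. *$\mathcal K$ is tight.*
3. *The computable operator $\rho$ is ideal for $\mathcal K$.*

**Proof** Proposition 3.7 shows that (1) implies (2). Proposition 3.5 shows that (2) implies (3), and (3) trivially implies (1). ■

Call $\mathcal K$ *cycle-restricted* if no satisfiable $C$ has $C\sqsubseteq\exists r_1.\cdots\exists r_n.C$ for some $n\ge1$ and roles $r_1,\dots,r_n$. In plain $\mathcal{EL}$ every concept is satisfiable, and this is the notion of Baader et al. (2011).

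**Corollary 3.9** *If $\mathcal K$ is cycle-restricted, then $\rho$ is ideal. If some concept or role name of the vocabulary does not occur in $\mathcal K$, then an ideal operator exists iff $\mathcal K$ is cycle-restricted, and this can be tested in polynomial time.*

**Proof** We first show that $\mathcal K$ is cycle-restricted iff $G_{\mathcal K}$ is acyclic. A cycle through $E$ gives $E\sqsubseteq\exists r_1.\cdots\exists r_n.E$. Conversely, let a satisfiable $C$ have such a subsumption. Iterating it and applying Lemma 2.3 repeatedly gives $\to$-paths of every length from $C$. If $G_{\mathcal K}$ were acyclic, no vertex would be recurrent. All these paths would then lie in the recursion tree of Lemma 3.2, which is finite.

The graph $G_{\mathcal K}$ is computed with polynomially many subsumption tests. If it is acyclic, then $\mathcal K$ is tight. It remains to find a free edge when some name is unused and an edge $E\to_rE'$ lies on a cycle.

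If the role $s$ is unused, then $E\not\sqsubseteq\exists s.\top$, and the condition of Lemma 2.4 holds vacuously for attaching $\top$ along $s$. So $(s,\emptyset)$ is a free edge at $E$.

If the concept name $B$ is unused, let $X:=tp(E')\cup\{B\}$, so that $\bigsqcap X\equiv E'\sqcap B\sqsubseteq rg(r)$. Interpreting $B$ as empty shows that $E\not\sqsubseteq\exists r.\bigsqcap X$. Interpreting $B$ as the whole domain shows that $E'\sqcap B$ is satisfiable, and that $E'\sqcap B\sqsubseteq G$ implies $E'\sqsubseteq G$ whenever $G$ occurs in $\mathcal K$. Since $E\sqsubseteq\exists r.E'$, Lemma 2.4 applies, and $(r,X)$ is a free edge at $E$. ■

The corollary covers all axiom types considered by Lehmann and Haase (2009): inclusions between names, disjointness of names, and named domains and ranges. For such knowledge bases every vertex has depth $0$, and deleting all role edges from a model leaves a model. Hence $G_{\mathcal K}$ has no edges.

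## 4. Complexity of Ideal Refinement

### 4.1. Deciding Existence

**Theorem 4.1** *Given an $\mathcal{ELH}^r_\bot$ knowledge base and a finite vocabulary containing its names, it is coNP-complete to decide whether an ideal downward refinement operator exists. Hardness holds already for one role name and knowledge bases consisting only of concept inclusions without $\bot$ of role depth at most one.*

**Proof** By Theorem 3.8 we have to decide tightness. The recurrent vertices can be computed in polynomial time. A recurrent vertex with a free edge is a certificate of polynomial size, and polynomially many subsumption tests verify it. So tightness is in coNP.

For hardness, let $\varphi$ be a 3-CNF formula over $x_1,\dots,x_n$ with $n\ge2$. The concept names are the $2n$ literals, which form the set $L$, and the only role is $r$. Write $\bar\ell$ for the complement of the literal $\ell$. For a clause $c$, let $F_c$ be the set of complements of its literals. Put
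$$L_i:=L\setminus\{x_i,\bar x_i\},\qquad M_i:=\textstyle\bigsqcap L_i,\qquad Z:=\bigsqcap L.$$
The knowledge base has the axioms

- (A1) $\ell\sqcap\bigsqcap F_c\sqsubseteq\bar\ell$ for every $\ell\in L$ and every clause $c$;
- (A2) $\top\sqsubseteq\exists r.M_i$ for $1\le i\le n$;
- (A3) $\exists r.Z\sqsubseteq Z$.

We show that it is tight iff $\varphi$ is unsatisfiable.

Call $Y\subseteq L$ *closed* if it satisfies (A1), read as Horn rules. The sets $L$ and $L_i$ are closed. Define a model $\mathcal M$ whose elements are the closed sets. Each element satisfies exactly the names it contains and has the $r$-successors $L_1,\dots,L_n$. Axiom (A3) holds because no element satisfies $\exists r.Z$.

The vertices are $M_1,\dots,M_n$ and $Z$. The model $\mathcal M$ shows that no vertex is subsumed by $\exists r.Z$, and that the $M_i$ are pairwise incomparable. So every vertex has exactly the $\to$-successors $M_1,\dots,M_n$, and these are the recurrent vertices.

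Suppose that $\varphi$ is satisfiable, and let $Y$ be the set of literals true in a satisfying assignment. It includes no $F_c$, so it is closed. Also $Y\ne L$, and $Y\not\subseteq L_j$ for all $j$. Thus $\mathcal M$ shows $\bigsqcap Y\not\sqsubseteq Z$ and $M_1\not\sqsubseteq\exists r.\bigsqcap Y$. Every existential restriction in $S$ other than $\exists r.Z$ subsumes $M_1$. By Lemma 2.4, $(r,Y)$ is a free edge at $M_1$.

Suppose that $\varphi$ is unsatisfiable, and consider any $M_i$ and any $X\subseteq S$. The set $Y:=\{\ell\in L\mid\bigsqcap X\sqsubseteq\ell\}$ is closed.

- If $Y=L$, then conjoining $\exists r.\bigsqcap X$ to $M_i$ adds $\exists r.Z$ to its type.
- If $Y\ne L$, then $X$ contains neither $\bot$ nor, by (A3), $\exists r.Z$. Every other member of $S$ is a conjunction of literals or is equivalent to $\top$. Hence $\bigsqcap X\equiv\bigsqcap Y$. If $Y$ contained a literal of every variable, it would include a full assignment, and therefore some $F_c$. Then (A1) would force $Y=L$. So $Y\subseteq L_j$ for some $j$, and $M_i\sqsubseteq\exists r.\bigsqcap X$ by (A2).

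In neither case is $(r,X)$ a free edge, so the knowledge base is tight. ■

### 4.2. Number and Size of Refinements

By Lemma 3.2, the members of $\rho(C)$ have size at most $|C|\cdot2^{O(\|\mathcal K\|)}$. There are therefore at most $2^{|C|\cdot2^{O(\|\mathcal K\|)}}$ of them. Exponential size and doubly exponential number are unavoidable, even for a concept of constant size and acyclic axioms.

**Proposition 4.2** *For every $n\ge2$ there are a cycle-restricted $\mathcal{EL}$ knowledge base $\mathcal K_n$ with $\|\mathcal K_n\|=O(n)$ and a concept $C$ of size $5$ with the following property. For every ideal operator $\psi$, the set $\psi(C)$ contains at least $2^{2^n}$ pairwise inequivalent concepts, one of which has size $2^{\Omega(n)}$.*

**Proof** Use the roles $r,s$ and the concept names $A,B$ and $P_i,Q_i,W_i$ for $0\le i\le n$. The axioms are $W_0\sqsubseteq A\sqcap B$ and, for $0\le i<n$,
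$$\begin{aligned}
W_{i+1}&\sqsubseteq\exists r.W_i\sqcap\exists s.W_i,\\
P_{i+1}&\sqsubseteq\exists r.P_i\sqcap\exists r.Q_i\sqcap\exists s.W_i,\\
Q_{i+1}&\sqsubseteq\exists r.W_i\sqcap\exists s.P_i\sqcap\exists s.Q_i.
\end{aligned}$$

Given an $\mathcal{EL}$ concept $D$, recursively conjoin each name with the right-hand side of its axiom, if it has one. This terminates in an equivalent concept whose tree is a model of $\mathcal K_n$. Hence $D\sqsubseteq F$ iff $F$ holds at the root of that finite tree. In particular, $\mathcal K_n$ is cycle-restricted. The subsumptions below are read off these trees.

Let $U_0:=\{A,B\}$ and $U_{i+1}:=\{\exists r.t_1\sqcap\exists s.t_2\mid t_1,t_2\in U_i\}$. Then $|U_n|=2^{2^n}$. For all $t\in U_i$ we have $W_i\sqsubseteq t$, $P_i\not\sqsubseteq t$ and $Q_i\not\sqsubseteq t$. This follows by induction, since $P_{i+1}$ fails the $r$-conjunct of $t$ and $Q_{i+1}$ fails its $s$-conjunct. We claim:

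$(*)$ If $F$ subsumes two distinct members of $U_i$, then $P_i\sqsubseteq F$ or $Q_i\sqsubseteq F$.

For $i=0$ we have $F\equiv\top$. For the step, let the two members be $\exists r.t_1\sqcap\exists s.t_2$ and $\exists r.u_1\sqcap\exists s.u_2$, and suppose that $t_1\ne u_1$. A conjunct of $F$ other than $\top$ has one of two forms.

- It is $\exists r.G$ with $t_1\sqsubseteq G$ and $u_1\sqsubseteq G$. Then $P_i\sqsubseteq G$ or $Q_i\sqsubseteq G$ by induction.
- It is $\exists s.G$ with $t_2\sqsubseteq G$. Then $W_i\sqsubseteq G$.

Hence $P_{i+1}\sqsubseteq F$. If instead $t_2\ne u_2$, the symmetric argument gives $Q_{i+1}\sqsubseteq F$.

Let $C:=\exists r.P_n\sqcap\exists r.Q_n$ and $D_t:=C\sqcap\exists r.t$ for $t\in U_n$. Then $D_t\sqsubset C$. Suppose that $F$ subsumes both $D_t$ and $D_u$, where $t\ne u$. Each conjunct of $F$ other than $\top$ is some $\exists r.G$, where $G$ subsumes $P_n$, or $Q_n$, or both $t$ and $u$. By $(*)$ it follows that $C\sqsubseteq F$.

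If $\psi$ is ideal, then for each $t$ some $F_t\in\psi(C)$ satisfies $D_t\sqsubseteq F_t\sqsubset C$. By the previous paragraph, the $F_t$ are pairwise inequivalent. There are only $2^{O(m\log n)}$ concepts of size at most $m$, so some $F_t$ has size $\Omega(2^n/\log n)$. ■

## 5. Related Work

Van der Laag and Nienhuys-Cheng (1994) proved the non-existence of ideal operators for clauses by exhibiting elements without a finite complete set of covers. The last step of Proposition 3.7 is an argument of this kind. Lehmann and Hitzler (2008) proved non-existence for expressive description logics such as $\mathcal{ALC}$. The positive result of Lehmann and Haase (2009) for $\mathcal{EL}$ is the starting point of this paper.

The closest work is that of Kriegel (2018; 2019; 2021). He showed that strict subsumption is generated by the neighbour relation for empty and cycle-restricted $\mathcal{EL}$ TBoxes, and that this can fail for general TBoxes and in the presence of $\bot$. He also constructed lower neighbours and showed that there can be exponentially many of them without a TBox. The recursive clause of Definition 3.1, which makes one choice per successor, follows the idea of his construction. To our knowledge, the treatment of recurrent vertices, the exact criterion and its complexity are new. Example 3.6 shows that an ideal operator can exist where the neighbour relation does not generate strict subsumption.

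Ten Cate et al. (2023) add all strict specialisations of size at most $|C|$ to an operator that is already ideal, in order to shorten its chains. We take this device from them and use it to obtain completeness. The knowledge base in Proposition 4.2 is inspired by their simulation duals. They also point out that a learner can compile the ontology into the examples and then refine without it. In that case the refinements need not be proper with respect to the ontology.

The model in the appendix adapts the standard canonical model for $\mathcal{EL}$ (Lutz & Wolter, 2010), and Lemma 2.3 is a variant of its usual consequences. The Horn rules (A1) follow the idea behind the hardness of generating maximal models of Horn formulas (Kavvadias et al., 2000).

## 6. Conclusions and Future Work

For $\mathcal{ELH}^r_\bot$ knowledge bases, with hypotheses over a finite vocabulary containing all their names, ideal downward refinement is possible exactly in the tight case. One operator serves all tight knowledge bases, and recognising them is coNP-complete. We have not implemented the operator, and a practical version would have to generate its refinements lazily. The proofs do not cover role chains (including transitivity), nominals, or hypothesis vocabularies that omit names of the knowledge base. We leave the existence of ideal operators in these settings open.

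## A. Appendix

### A.1. Omitted Proofs

Lemmas 2.3 and 2.4 are vacuous if $\mathcal C_{\mathcal K}$ is empty, so assume that it is not. Define an interpretation $\mathcal I$ with domain $\mathcal C_{\mathcal K}$ by
$$A^{\mathcal I}:=\{C\mid C\sqsubseteq A\},\qquad s^{\mathcal I}:=\{(C,E)\mid(r,E)\in succ(C)\text{ for some }r\sqsubseteq^*s\}.$$

**Lemma A.1** *$\mathcal I$ is a model of $\mathcal K$. For all $C\in\mathcal C_{\mathcal K}$ and all concepts $F$, we have $C\in F^{\mathcal I}$ iff $C\sqsubseteq F$.*

**Proof** We prove two claims by structural induction on $F$.

(i) *If $C\in F^{\mathcal I}$, then $C\sqsubseteq F$.* This is immediate for $\top$, $\bot$, names and conjunctions. For $F=\exists s.G$, there is $(r,E)\in succ(C)$ with $r\sqsubseteq^*s$ and $E\in G^{\mathcal I}$. By induction $E\sqsubseteq G$, so $C\sqsubseteq\exists r.E\sqsubseteq F$.

(ii) *If $F\in tp(C)$ or $conj(F)\subseteq conj(C)$, then $C\in F^{\mathcal I}$.* Either hypothesis gives $C\sqsubseteq F$. This excludes $F=\bot$ and settles $\top$ and names. Both hypotheses pass from a conjunction to its two parts. For $F=\exists r.G$, we have $(r,G\sqcap rg(r))\in succ(C)$. The conjuncts of this successor include those of $G$, so it belongs to $G^{\mathcal I}$ by induction.

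Next we check the axioms. If $\mathcal K$ contains $F\sqsubseteq G$ and $C\in F^{\mathcal I}$, then $G\in tp(C)$ by (i), and $C\in G^{\mathcal I}$ by (ii). Role inclusions hold by construction. If $\mathcal K$ contains $ran(s)\sqsubseteq G$ and $(C,E)\in s^{\mathcal I}$, then $E\sqsubseteq rg(r)\sqsubseteq G$ for some $r\sqsubseteq^*s$. So $E\in G^{\mathcal I}$ by (ii).

Finally, $C\in C^{\mathcal I}$ by (ii). Since $\mathcal I$ is a model, $C\sqsubseteq F$ implies $C\in F^{\mathcal I}$. ■

**Proof of Lemma 2.3** Statements (1) and (2) are equivalent by Lemma A.1, and (3) implies (2). Given a pair $(r,E)$ as in (2), replace it by a pair $(r',E')\in succ(C)$ with $r'\sqsubseteq^*r$ and $E'\sqsubset E$ for as long as one exists. Since $succ(C)$ is finite, this ends with a pair as in (3). ■

**Proof of Lemma 2.4** Extend $\mathcal I$ to an interpretation $\mathcal J$ with one new element $d$. Give $d$ the concept names and the outgoing edges of $C$. In addition, give it an $s$-edge to $D$ for every $s$ with $r\sqsubseteq^*s$.

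No edge enters $d$, so the old elements satisfy the same concepts as before. The element $d$ satisfies every concept that $C$ satisfies. In particular, $d\in(C\sqcap\exists r.D)^{\mathcal J}$.

Conversely, $d\in F^{\mathcal J}$ implies $C\in F^{\mathcal I}$ for all $F\in S$, by induction on $F$. The only case that needs an argument is $F=\exists s.G$ with one of the additional edges as witness. Then $r\sqsubseteq^*s$, and $D\sqsubseteq G$ by Lemma A.1. The hypothesis of the lemma gives $C\sqsubseteq F$, and so $C\in F^{\mathcal I}$.

Thus $d$ and $C$ agree on $S$, and all concept inclusions hold in $\mathcal J$. The role inclusions hold by construction, and the range restrictions hold because $D\sqsubseteq rg(r)$. So $\mathcal J$ is a model of $\mathcal K$. Every $F\in tp(C\sqcap\exists r.D)$ therefore holds at $d$, and hence belongs to $tp(C)$. The reverse inclusion is trivial. ■
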